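# Exact Reachable Sets of Unknown Lipschitz Systems: From One Sample to Logarithmic Spirals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the states that an unknown system in $\mathbb R^n$, $n\ge2$, can reach in time $T$ under a constant control. The only information is the current velocity and a Euclidean Lipschitz bound $L$ on the vector field. Existing on-the-fly methods enclose these states through a differential inclusion. We compute them directly and compare them with an explicit body of revolution, traced by affine systems that move along logarithmic spirals.

For every $L$ and $T$, the two sets have the same convex hull. Spirals are therefore the worst case for every convex cost, and von Neumann's inequality for the function $(e^{zT}-1)/z$ extends to nonlinear vector fields. The two sets are equal when $LT\le1.7932\ldots$ and when $LT\ge3\pi$, but not when $LT=2\pi$ and $n\ge3$. In the first range, we also obtain the exact set under side information such as one-sided Lipschitz bounds. Finally, for systems with an unconstrained additive input, we find the best one-step contraction that a single sample can guarantee. It is a strict contraction if and only if $LT<2.8329\ldots$.

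## I. Introduction

Suppose that a controller has just lost its model. It measures the current velocity, it trusts a Lipschitz bound, and it must hold its next input for one sampling period. Where can the state be at the end of that period?

Djeumou, Vinod, Goubault, Putot, and Topcu [1] enclose the answer with their algorithm `DaTaReach`. They first replace the unknown dynamics by a differential inclusion. They then bound its solutions by an interval Taylor expansion, under a restriction on the step size. Both steps lose information. In particular, a solution of the inclusion may choose its velocity afresh at each instant, whereas a true trajectory follows one Lipschitz vector field. This paper asks for the set that is being approximated.

A true trajectory obeys a constraint between every pair of times, so the question is a nonlocal optimal control problem. We show that two families of these constraints determine the convex hull of the reachable set, and the set itself for short and for long steps. The first family compares each time with the sampling time, and the second bounds the acceleration by the speed. These are the two facts that [1] uses, respectively, to build the inclusion and to bound the Taylor remainder. With suitable weights, they certify that logarithmic spirals are extremal.

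**Contributions.** All results assume Euclidean Lipschitz bounds, a constant control, and one exact sample at the current state. Theorem 1 gives the convex hull of the reachable set for every step size, and the set itself in two ranges of step sizes. Proposition 1 shows that even the tightest differential inclusion is conservative in every direction not parallel to the sampled velocity. Theorem 2 incorporates side information without loss when $LT\le1.7932\ldots$. Corollary 1 and Theorem 3 give the consequences for one-step control.

**Related work.** The methods of [1]–[3] accept many samples and return over-approximations. Ornik [4] and Shafa and Ornik [5] start, as we do, from the dynamics at one point and Euclidean Lipschitz bounds. They under-approximate the states that *every* consistent system can reach, whereas we describe those that *some* consistent system reaches. Lew, Bonalli, and Pavone [6] characterize convex hulls of reachable sets for known dynamics with bounded disturbances. Sampling-based methods [7] require simulated trajectory endpoints. To our knowledge, the set studied here has not been computed before.

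For affine vector fields, the bounds by balls centered on the line of the sampled velocity follow from von Neumann's inequality [8]. That inequality does not apply to nonlinear fields. The closest nonlinear result that we know is Yorke's theorem [9], [10]: a nonconstant orbit cannot close before time $2\pi/L$. It locates one point relative to the reachable set, and it too has a planar linear system as its extremal case.

Our proof borrows the idea of a weighted sum of pairwise constraints from performance estimation [11], where planar rotations are known to be extremal for some iterations [12]. Representing incremental constraints by regions of the complex plane is the idea of scaled relative graphs [13]. We also use Picone's classical identity. Limits on the sampling period of feedback were studied in [14] for scalar systems without derivative measurements. The number $2.8329\ldots$ is not new: it is the radius of starlikeness of $e^\zeta-1$, and it also appears in [15].

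## II. Preliminaries

We denote the Euclidean norm and inner product by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the convex hull by $\operatorname{conv}$, and the closed disc $\{z\in\mathbb C:|z|\le L\}$ by $\mathbb D_L$. Throughout, $n\ge2$.

### A. Spiral Trajectories

For $z\in\mathbb C$, let
$$\varphi_t(z)=\int_0^te^{zs}\,ds=\frac{e^{zt}-1}{z}.$$
Given $v\in\mathbb R^n$ and $\mathcal Z\subseteq\mathbb C$, we rotate $\mathcal Z$ about the axis $v$ to obtain
$$\mathcal Z\odot v=\{(\operatorname{Re}w)\,v+(\operatorname{Im}w)\,v^\perp:\ w\in\mathcal Z,\ \langle v^\perp,v\rangle=0,\ \|v^\perp\|=\|v\|\}.$$

**Definition 1 (Spiral body).** The spiral body is $\mathcal S(T,L,v)=\varphi_T(\mathbb D_L)\odot v$.

Each of its points is reached by an affine system. Let $v\ne0$, fix $v^\perp$, and identify $\operatorname{span}(v,v^\perp)$ with $\mathbb C$ so that $v=1$ and $v^\perp=i$. Let $A_z$ act as multiplication by $z$ on this plane and by $\operatorname{Re}z$ on its orthogonal complement. Then $\|A_z\|=|z|$, and the solution of
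$$\dot x=v+A_z(x-x_0),\qquad x(0)=x_0,\tag{1}$$
is $x_0+\varphi_t(z)$. This curve is a logarithmic spiral, possibly degenerating to a circle or a line.

### B. Two Constants

Let $\tau_1=1.7932\ldots$ be the positive root of $e^\tau=1+\tau+\tau^2$. Let $\tau_2=\sqrt{1+s^2}=2.8329\ldots$, where $s$ is the unique root in $(0,\pi)$ of $\cos s+s\sin s=1/e$.

## III. Problem Statement

We consider the system
$$\dot x=f(x)+G(x)u,\qquad x(0)=x_0,\tag{2}$$
where the control $u\in\mathbb R^m$ is held constant during a step of size $T>0$.

**Assumption 1 (One sample and Lipschitz bounds).** We know $f(x_0)$ and $G(x_0)$. We also know bounds $L_0,L_1,\dots,L_m$ on the Euclidean Lipschitz constants over $\mathbb R^n$ of $f$ and of the columns $g_1,\dots,g_m$ of $G$.

A pair $(f,G)$ is *consistent* if it agrees with this information.

**Problem 1 (Exact reachable set).** Given $u$, find the set of values of $x(T)$ over all consistent pairs.

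**Problem 2 (Exact one-step guarantees).** Find the worst value of a one-step cost over all consistent pairs, and the step sizes for which progress toward a target can be guaranteed.

Let $v(u)=f(x_0)+G(x_0)u$ and $L(u)=L_0+\sum_lL_l|u_l|$.

**Lemma 1 (Reduction to one vector field).** The fields $F=f+Gu$ arising from consistent pairs are exactly the $L(u)$-Lipschitz fields with $F(x_0)=v(u)$.

*Proof.* One direction is the triangle inequality. For the other, the case $L(u)=0$ is trivial. Otherwise, put $\tilde F=(F-v(u))/L(u)$, and take $f=f(x_0)+L_0\tilde F$ and $g_l=g_l(x_0)+\operatorname{sgn}(u_l)L_l\tilde F$. ∎

Problem 1 therefore concerns the set of displacements
$$\mathcal R(T,L,v)=\{x(T)-x_0:\ \dot x=F(x),\ x(0)=x_0,\ F(x_0)=v,\ F\text{ is }L\text{-Lipschitz}\}.$$
We omit the arguments of $\mathcal R$ and $\mathcal S$ when they are clear.

**Remark 1 (Other information).** The Lipschitz bounds in [1] are componentwise, and the appendix of [1] converts them to a Euclidean bound $\beta(u)$. With $L=\beta(u)$, the set $\mathcal R$ is a valid enclosure in that setting, but we do not claim that it is exact there. The same holds when more samples are available. If $v$ is only known to lie in a set, for instance because of noise, one takes the union over that set.

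## IV. Exact Reachable Sets of Unknown Dynamical Systems

### A. Spirals Are Extremal

**Theorem 1 (Reachable set).** Let $T>0$, $L\ge0$, and $v\in\mathbb R^n$.

(a) We always have $\mathcal S\subseteq\mathcal R$ and
$$\operatorname{conv}\mathcal R=\operatorname{conv}\mathcal S=\operatorname{conv}\big(\varphi_T(\partial\mathbb D_L)\odot v\big).$$

(b) If $LT\le\tau_1$ or $LT\ge3\pi$, then $\mathcal R=\mathcal S$.

(c) If $LT=2\pi$, $n\ge3$, and $v\ne0$, then $\mathcal R\ne\mathcal S$.

The proof is in the Appendix. Intuitively, every trajectory satisfies
$$\|\dot x-v\|\le L\|x-x_0\|,\qquad\|\ddot x\|\le L\|\dot x\|\quad\text{a.e.}\tag{3}$$
A spiral with $|z|=L$ satisfies both with equality. We square the two inequalities and integrate them against nonnegative weights that make this spiral stationary. We then bound the second variation from below. The result is a ball, a half-space, or the exterior of a ball that contains $\mathcal R$ and has the endpoint of the spiral on its boundary.

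Part (a) gives, for every $L$-Lipschitz field $F$, every $T>0$, and every $c\in\mathbb R$, the sharp bound
$$\|x(T)-x_0-cF(x_0)\|\le\max_{|z|=L}\Big|\frac{e^{zT}-1}{z}-c\Big|\ \|F(x_0)\|.$$
For affine $F$, this is von Neumann's inequality applied to $\varphi_T-c$.

**Example 1 (Unicycle).** For the unicycle of [1], the stated bounds give $\beta(u)\le4.70$, and the step size condition of [1] requires $T$ to be below about $0.123$. The spiral body is a valid enclosure for every $T\le0.38$. Its convex hull is a valid enclosure for every $T$.

### B. Comparison with the Differential Inclusion

At a point $x$, the consistent values of $F(x)$ fill the ball of center $v$ and radius $L\|x-x_0\|$. The first inequality in (3) is thus the tightest differential inclusion that contains all consistent fields. Let $\mathcal R^{\rm inc}$ be the set of displacements of its solutions at time $T$.

**Proposition 1 (Loss in the inclusion).** Let $L,T>0$ and $v\ne0$. For every $d$ that is not a multiple of $v$,
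$$\sup_{y\in\mathcal R^{\rm inc}}\langle d,y\rangle>\sup_{y\in\mathcal R}\langle d,y\rangle.$$

The proof is in the Appendix. Consequently, no improvement in integrating the inclusion can recover $\mathcal R$, or even its convex hull.

### C. Side Information

**Side information 1 (Incremental bounds).** We are given triples $(\alpha_j,\beta_j,\kappa_j)$ with $\alpha_j,\beta_j\ge0$ such that, for all $x$ and $x'$,
$$\alpha_j\|F(x)-F(x')\|^2+2\beta_j\langle F(x)-F(x'),x-x'\rangle\le\kappa_j\|x-x'\|^2.\tag{4}$$

This form covers one-sided Lipschitz bounds and contraction rates ($\alpha_j=0$), and cocoercivity of $-F$ ($\kappa_j=0$). It also covers a known uniform damping with a Lipschitz remainder.

**Theorem 2 (Reachable set with side information).** Let $LT\le\tau_1$ and $v\neq0$. The displacements at time $T$ of the $L$-Lipschitz fields that satisfy $F(x_0)=v$ and (4) form exactly the set $\varphi_T(\Omega)\odot v$, where
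$$\Omega=\{z\in\mathbb D_L:\ \alpha_j|z|^2+2\beta_j\operatorname{Re}z\le\kappa_j\ \text{for all }j\}.$$

The proof is in the Appendix. The statement is a mean value theorem for flows. Over a short step, a nonlinear field reaches the same point as an affine field (1) that satisfies every bound of the form (4) that the nonlinear field satisfies.

## V. Control Synthesis for Unknown Dynamics

### A. One-Step Optimal Control

The optimistic and pessimistic problems of [1] use the best and the worst cost over an enclosure of the next state. Theorem 1 gives their exact counterparts.

**Corollary 1 (Exact one-step costs).** Suppose that Assumption 1 holds. If the real-valued cost $c(u,\cdot)$ is convex, then for every $T>0$,
$$\sup_{(f,G)\text{ consistent}}c(u,x(T))=\max\{c(u,x_0+y):\ y\in\varphi_T(\partial\mathbb D_{L(u)})\odot v(u)\}.$$
If $L(u)T\le\tau_1$ or $L(u)T\ge3\pi$, then the infimum of any cost over consistent pairs equals its infimum over $x_0+\mathcal S(T,L(u),v(u))$.

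*Proof.* Apply Lemma 1 and Theorem 1. A convex function has the same supremum over a set and over its convex hull. ∎

### B. The Largest Step Size That Guarantees Progress

Define
$$\Gamma(\tau)=\min_{c\ge0}\ \max_{|\zeta|=\tau}|1-c\,\varphi_1(\zeta)|.$$

**Theorem 3 (Guaranteed progress).** Let $L,T>0$.

(a) For $v\ne0$, all $y\in\mathcal R$ satisfy $\langle y,v\rangle>0$ if and only if $LT<\tau_2$.

(b) Consider $\dot x=f(x)+u$ with $u\in\mathbb R^n$, where we know only $f(x_0)$ and that $f$ is $L$-Lipschitz. For every target $x^\star$,
$$\min_u\ \sup_f\ \|x(T)-x^\star\|=\Gamma(LT)\,\|x_0-x^\star\|.$$
The minimum is attained by $u=-f(x_0)+c\,(x^\star-x_0)/T$, where $c$ attains $\Gamma(LT)$. Moreover, $\Gamma(LT)<1$ if and only if $LT<\tau_2$.

The proof is in the Appendix. When $LT<\tau_2$, applying this control at each sampling time drives every such system to $x^\star$ at the rate $\Gamma(LT)$ per step. The converse concerns one-step guarantees from the current sample. It does not apply to controllers that learn from earlier samples.

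## VI. Conclusion

Given one sample and a Euclidean Lipschitz bound, logarithmic spirals determine the convex hull of the reachable set for every step size. They give the whole set for $LT\le\tau_1$ and for $LT\ge3\pi$. For $\tau_1<LT<3\pi$, we have determined only the convex hull. Theorem 1(c) shows that the spiral formula can fail in this window, but we do not claim that its endpoints are optimal. That counterexample is affine, and we do not know whether general affine fields always reach all of $\mathcal R$.

## Appendix

The cases $v=0$ and $L=0$ are trivial. Otherwise, replacing $x(t)$ by $L(x(t/L)-x_0)/\|v\|$ lets us assume that $x_0=0$, $\|v\|=1$, and $L=1$. Once $v^\perp$ is chosen, we identify $\operatorname{span}(v,v^\perp)$ with $\mathbb C$ as in Section II.

### Proof of Theorem 1

First, we collect identities for a single spiral. Fix $z=\gamma+i\sigma$ with $\sigma\ge0$, and let $\ell=|z|$. Define
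$$K=e^{\gamma t}\frac{\sin\sigma t}{\sigma},\quad k=e^{-2\gamma t}K,\quad P=\int_0^tK,\quad p=\int_0^tk,\quad q=\int_0^tp,\quad H=\int_0^te^{2\gamma s}p(s)\,ds,$$
$$M=tK-P,\qquad D=p^2-qk,\qquad Y=P\dot H-KH.$$
At $\sigma=0$, these formulas and the identities below are understood by continuity. The equations $\ddot K-2\gamma\dot K+\ell^2K=0$ and $\ddot k+2\gamma\dot k+\ell^2k=0$ integrate to
$$\dot K-2\gamma K+\ell^2P=1,\qquad e^{-2\gamma t}\dot K=\dot k+2\gamma k=1-\ell^2p,\qquad k+2\gamma p+\ell^2q=t.\tag{5}$$
Differentiation and (5) verify that
$$K^2-P\dot K=e^{2\gamma t}p,\qquad k^2-p\dot k=e^{-2\gamma t}P.\tag{6}$$

Let $\xi=\varphi_t(z)$ and $\nu=z\varphi_t'(z)=te^{zt}-\xi$, where the prime denotes differentiation in $z$. Integrating $e^{zt}=\dot K-\bar zK$ and $e^{-zt}=\dot k+\bar zk$ gives
$$\xi=K-\bar zP=e^{zt}(k+\bar zp).\tag{7}$$
With (5) and (6), this yields
$$\nu=e^{zt}(zp+\ell^2q),\qquad\operatorname{Im}\nu=\sigma M,\qquad M\xi-P\nu=te^{2\gamma t}p.\tag{8}$$

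We need two more identities. By (5) and (6),
$$e^{-2\gamma t}(D\dot K+qK)=p\,[\,p(1-\ell^2p)+\ell^2qk\,]=p\,[\,tk-k^2+p\dot k\,]=e^{-2\gamma t}pM.\tag{9}$$
Since $\dot Y=P\ddot H-\dot KH$, we also have
$$K\dot Y-\dot KY=P(K\ddot H-\dot K\dot H)=Pe^{4\gamma t}(k^2-p\dot k)=e^{2\gamma t}P^2.\tag{10}$$

We call $z$ *admissible* if one of the following holds:

- (A) $\sigma T<\pi$ and $M(T)\ge0$;
- (B) $\gamma\ge0$, $\sigma T<2\pi$, and $P(T)>0$.

**Lemma 2 (Signs).** If $z$ is admissible, then on $(0,T]$ the functions $p,P,D,Y$ are positive and $E:=D\dot Y+qY\ge0$.

*Proof.* The functions $p$ and $P$ increase for $\sigma t\le\pi$ and decrease for $\pi\le\sigma t\le2\pi$. If $\sigma>0$ and $\gamma\ge0$, then $p(2\pi/\sigma)=(1-e^{-2\pi\gamma/\sigma})/\ell^2\ge0$. Hence $p,P>0$ on $(0,T]$ in both cases.

By (6), the ratio $k/p=K/\dot H$ is strictly decreasing. For $0<s<t$, we therefore have $p(s)k(t)<k(s)p(t)$ and $\dot H(s)K(t)<K(s)\dot H(t)$. Integrating in $s$ gives $D>0$ and $Y>0$.

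From (9) and (10), we obtain two expressions for $E$:
$$KE=e^{2\gamma t}DP^2+YpM,\qquad E=e^{2\gamma t}P\,[\,D(k+2\gamma p)+qp\,]-HpM.\tag{11}$$
The first shows that $E\ge0$ wherever $\sigma t<\pi$ and $M\ge0$. For $\sigma t<\pi$, we have $\dot M=t\dot K$, and $\dot K/K=\gamma+\sigma\cot\sigma t$ is decreasing. Thus $M$ first increases from $0$ and may then decrease. In case (A), it follows that $M\ge0$ on $[0,T]$, which settles that case.

In case (B), the second expression shows that $E\ge0$ where $\sigma t<\pi$ and $M<0$. It remains to treat $\pi\le\sigma t<2\pi$. There $K\le0$ and $-M\ge t|K|$, so (11) gives
$$E\ge|K|\,(Hpt-PD).$$
By rescaling time, we may take $\ell=1$, so that $t\ge\pi$. We use the following bounds.

- By (5) and Jensen's inequality, $H=\int_0^te^{2\gamma s}ds-K\ge te^{\gamma t}$.
- The values at $\pi/\sigma$ give $p\le2$ and $P\le2e^{\gamma t}$.
- By (5), $e^{2\gamma t}p-P=e^{2\gamma t}-1-2\gamma K\ge0$.
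- Since $1/\sigma\le t/\pi$, we have $|k|\le e^{-\gamma t}t/\pi$ and $q\le t+|k|\le t(1+1/\pi)$.

Together, they give
$$PD=Pp^2+Pq|k|\le e^{\gamma t}p\Big(4+\frac{\pi+1}{\pi^2}t^2\Big)\le\frac{\pi+5}{\pi^2}\,t^2e^{\gamma t}p\le Hpt.\qquad∎$$

Next, we define the weights. For admissible $z$, let
$$\rho=\frac qp,\qquad\lambda(t)=e^{-2\gamma t}(\rho(T)-\rho(t)),\qquad\mu=e^{-2\gamma t}\frac q{p^2}.$$
Since $\dot\rho=D/p^2>0$, both $\lambda$ and $\mu$ are positive on $(0,T)$. Let $x:[0,T]\to\mathbb R^n$ have a Lipschitz derivative, with $x(0)=0$ and $\dot x(0)=v$. For a quadratic form $\mathsf Q$ on $\mathbb R^n\times\mathbb R^n$, put
$$\mathcal J[\mathsf Q]=\int_0^T\big[\lambda\,\mathsf Q(\dot x,\ddot x)+\mu\,\mathsf Q(x,\dot x-v)\big]dt.$$
The integral converges because $\mu=O(1/t)$. We use the forms
$$\mathsf A(a,b)=\|b\|^2-\ell^2\|a\|^2,\qquad\mathsf B(a,b)=2\langle a,b\rangle-2\gamma\|a\|^2.$$

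**Lemma 3 (Comparison with a spiral).** Let $z$ be admissible, choose any $v^\perp$, and let $y=x-\xi$. Then
$$\mathcal J[\mathsf A]\ge\frac{e^{-2\gamma T}}{p}\Big(2\langle\nu,y\rangle+\frac MP\|y\|^2\Big),$$
where the right side is evaluated at $T$. If $y(T)=0$, then also $\mathcal J[\mathsf B]\ge0$.

*Proof.* We have
$$(\dot x,\ddot x)=(e^{zt},ze^{zt})+(\dot y,\ddot y),\qquad(x,\dot x-v)=(\xi,z\xi)+(y,\dot y).$$
Both forms vanish on pairs $(c,zc)$ with $c\in\mathbb C$. Hence $\mathcal J$ is the sum of a linear part and a quadratic part in $y$. In both parts, we use
$$\int_0^T\lambda g\,dt=\int_0^T\dot\rho(t)\int_0^te^{-2\gamma s}g(s)\,ds\,dt.\tag{12}$$

*Step 1: the linear part.* Let $a',b',\eta$ be the orthogonal projections of $a,b,y$ onto $\mathbb C$. The cross term between $(c,zc)$ and $(a,b)$ is $2\operatorname{Re}[\,\overline{\chi c}\,(b'-za')]$, where $\chi=z$ for $\mathsf A$ and $\chi=1$ for $\mathsf B$. Since $e^{-2\gamma s}e^{\bar zs}(\ddot\eta-z\dot\eta)=(e^{-zs}\dot\eta)^{\boldsymbol\cdot}$, the linear part is $2\operatorname{Re}(\bar\chi C)$, with
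$$C=\int_0^T\big[\dot\rho\,e^{-zt}\dot\eta+\mu\bar\xi\,(\dot\eta-z\eta)\big]dt.$$
Let $\omega=e^{-zt}(1+z\rho)$. By (7), $\mu\bar\xi=e^{-zt}(1-\dot\rho+z\rho)$, and therefore
$$\omega=\dot\rho\,e^{-zt}+\mu\bar\xi,\qquad\dot\omega=-z\mu\bar\xi.\tag{13}$$
Thus $C=\omega(T)\eta(T)$, which vanishes if $y(T)=0$. By (8), $z\bar\omega=e^{-2\gamma t}\nu/p$. The linear part of $\mathcal J[\mathsf A]$ is therefore $2e^{-2\gamma T}\langle\nu,y\rangle/p$, evaluated at $T$.

*Step 2: the acceleration term.* Let $U=\|y\|^2/P$, $\delta=\dot y-Ky/P$, and $W=P\delta$. Substituting $y=Pg$ verifies that
$$\|\dot y\|^2=K\dot U+\|\delta\|^2,\qquad\|\ddot y\|^2=\dot K\ddot U+\frac{\|\dot W\|^2}{P^2}-\frac{2\dot K}{P}\|\delta\|^2.\tag{14}$$
Put $w=e^{-2\gamma t}/P^2$ and $V=\ell^2+2\dot K/P$. Since $(e^{-2\gamma t}\dot K)^{\boldsymbol\cdot}=-\ell^2e^{-2\gamma t}K$, we get
$$e^{-2\gamma t}\mathsf A(\dot y,\ddot y)=(e^{-2\gamma t}\dot K\dot U)^{\boldsymbol\cdot}+w\,(\|\dot W\|^2-V\|W\|^2).$$
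Multiplying (10) by $e^{-2\gamma t}$ and differentiating gives $\ddot Y-2\gamma\dot Y+\ell^2Y=2e^{2\gamma t}P$. Combined with (10), this says that $(w\dot Y)^{\boldsymbol\cdot}=-wVY$. Picone's identity then reads
$$w\,(\|\dot W\|^2-V\|W\|^2)=\Big(w\frac{\dot Y}{Y}\|W\|^2\Big)^{\boldsymbol\cdot}+w\,\Big\|\dot W-\frac{\dot Y}{Y}W\Big\|^2.$$
As $t\to0$, we have $y=O(t^2)$, $\dot y=O(t)$, $P\sim t^2/2$, and $Y\sim t^4/12$. Hence $U=O(t^2)$, $\dot U=O(t)$, $\delta=O(t)$, and $\dot Y/Y=O(1/t)$. The boundary terms at $0$ vanish, and
$$\int_0^te^{-2\gamma s}\mathsf A(\dot y,\ddot y)\,ds\ge e^{-2\gamma t}\Big(\dot K\dot U+\frac{\dot Y}{Y}\|\delta\|^2\Big).\tag{15}$$

*Step 3: the quadratic part for $\mathsf A$.* Let $\Pi=\dot\rho\,e^{-2\gamma t}\dot K+\mu K$. By (9), $\Pi=e^{-2\gamma t}M/p$, which is bounded near $0$. Thus $\sigma\Pi=\operatorname{Im}(z\bar\omega)$, and (13) gives $\dot\Pi=-\ell^2\mu P$. By (12), (14), and (15), the quadratic part is at least
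$$\int_0^T\Big[\Pi\dot U-\ell^2\mu PU+\frac{e^{-2\gamma t}E}{p^2Y}\|\delta\|^2\Big]dt\ge\Pi(T)U(T).$$
The last inequality uses Lemma 2. This proves the first claim.

*Step 4: the quadratic part for $\mathsf B$.* Here
$$\int_0^te^{-2\gamma s}\mathsf B(\dot y,\ddot y)\,ds=e^{-2\gamma t}\|\dot y\|^2,\qquad\mathsf B(y,\dot y)=P\dot U+(K-2\gamma P)U.$$
Let $\Pi_1=\dot\rho\,e^{-2\gamma t}K+\mu P$. By (13) and (7), $\sigma\Pi_1=\operatorname{Im}\bar\omega$ and $\dot\Pi_1=\mu(K-2\gamma P)$. The quadratic part equals
$$\Pi_1(T)U(T)+\int_0^T\dot\rho\,e^{-2\gamma t}\|\delta\|^2dt,$$
which is nonnegative when $y(T)=0$. ∎

Now let $x$ be a trajectory of a $1$-Lipschitz field, and let $z$ be admissible with $|z|=1$. By (3), $\mathcal J[\mathsf A]\le0$. Lemma 3 gives, at time $T$,
$$2P\langle\nu,x-\xi\rangle+M\|x-\xi\|^2\le0.\tag{16}$$
By (8), an equivalent form is
$$M\,(\|x\|^2-|\xi|^2)\le2Te^{2\gamma T}p\,\langle v,x-\xi\rangle.\tag{17}$$

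Two further lemmas account for the ranges in part (b).

**Lemma 4 (Short steps).** If $|z|T\le\tau_1$, then $z$ satisfies (A).

*Proof.* Clearly $\sigma T<\pi$, and the case $z=0$ is immediate. Rescale so that $\ell=1$, and regard $M(T)$ as a function of $\gamma\in[-1,1]$. At $\gamma=-1$, it equals $e^{-T}(1+T+T^2-e^T)\ge0$. It suffices to show that it increases with $\gamma$ when $T<2$.

Differentiating the equation for $K$ in $\gamma$ gives $\partial_\gamma K=2\dot Z$ and $\partial_\gamma P=2Z$, where $Z$ is the convolution
$$Z=K*K=\frac{e^{\gamma t}(\sin\sigma t-\sigma t\cos\sigma t)}{2\sigma^3}>0.$$
Hence $\partial_\gamma M=2(t\dot Z-Z)$. With $s=\sigma t\in(0,2)$, we have
$$\frac{t\dot Z}{Z}=\gamma t+\frac{s^2\sin s}{\sin s-s\cos s}.$$
The Taylor bounds $\sin s\ge s-\frac{s^3}6+\frac{s^5}{120}-\frac{s^7}{5040}$ and $\sin s-s\cos s\le\frac{s^3}3-\frac{s^5}{30}+\frac{s^7}{840}$ give
$$s^2\sin s-\Big(3-\frac{s^2}4\Big)(\sin s-s\cos s)\ge\frac{s^5}{60}-\frac{s^7}{280}>0.$$
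Since $s^2=t^2-\gamma^2t^2$, we conclude that $t\dot Z/Z-1\ge(1+\gamma t/2)^2+1-t^2/4>0$. ∎

**Lemma 5 (Long steps).** We have $\mathbb D_{1/3}\subseteq\varphi_1(\mathbb D_{3\pi})$.

*Proof.* Note that $\varphi_1(2\pi i)=0$. For $0<|w|\le1/3$, conjugation lets us assume that $a=1/w$ has $\operatorname{Im}a\le0$. Solve $\dot\psi=-i\psi/(\psi-1)$ with $\psi(0)=a$. While $|\psi|>2$, we have $\operatorname{Im}\dot\psi<0$, and hence
$$\frac{d}{dt}\log|\psi|=\operatorname{Im}\frac1{\psi-1}\ge0.$$
Thus $|\psi|\ge3$ and $|\dot\psi|\le3/2$ for all $t\ge0$. The number $\zeta=\psi(2\pi)-a$ is therefore nonzero and lies in $\mathbb D_{3\pi}$. The logarithmic derivative of $\psi e^{-\psi}$ is $i$, so this function has the same value at $0$ and at $2\pi$. This gives $e^\zeta=1+w\zeta$. ∎

Finally, we prove the three parts of Theorem 1.

*Part (a).* The fields (1) show that $\mathcal S\subseteq\mathcal R$. Given a unit vector $d$, choose $v^\perp$ so that $d=e^{i\alpha}$ with $\alpha\in[0,\pi]$.

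Let $z=e^{i\theta}$. At $\theta=0$, we have $M(T)>0$. Let $\theta_*$ be the first zero of $\theta\mapsto M(T)$ in $(0,\pi]$, or $\pi$ if there is none. If $\sigma T=\pi$, then $M(T)=-P(T)<0$. By continuity, (A) holds for all $\theta\in[0,\theta_*]$.

By (8), $\nu(T)$ lies in the open upper half-plane for $0<\theta<\theta_*$. For real $z$, the number $\nu(T)=z\int_0^Tte^{zt}dt$ has the sign of $z$. If $M(T)=0$, then $\nu(T)<0$ by (8). Hence $\nu(T)$ is positive at $\theta=0$ and negative at $\theta_*$, and it is a positive multiple of $d$ for some $\theta\in[0,\theta_*]$.

For this $\theta$, inequality (16) and $M(T)\ge0$ give
$$\langle d,x(T)\rangle\le\langle d,\varphi_T(z)\rangle.\tag{18}$$
Since $d$ is arbitrary, $\mathcal R$ lies in the convex hull of the compact set $\varphi_T(\partial\mathbb D_1)\odot v$.

*Part (b).* Choose $v^\perp$ so that $x(T)=re^{i\alpha_0}$ with $\alpha_0\in[0,\pi]$. Grönwall's inequality gives $r\le e^T-1=\varphi_T(1)$.

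If $T\le\tau_1$, then $z=-1$ satisfies (A) by Lemma 4, and (16) gives $r\ge\langle v,x(T)\rangle\ge\varphi_T(-1)$. If $T\ge3\pi$ and $r\le T/3$, then $x(T)\in\mathcal S$ by Lemma 5, because $\varphi_T(z)=T\varphi_1(Tz)$. For $T\ge3\pi$, we may therefore assume that $r>T/3>2$. In both ranges, $r>0$ and $r\in\varphi_T([-1,1])$.

Let $\Sigma=\{z\in\mathbb D_1:0\le\sigma\le2\pi/T\}$. Let $\alpha_1$ be the largest $\alpha\in[0,\alpha_0]$ such that $re^{i\alpha}\in\varphi_T(\Sigma)$. Suppose that $\alpha_1<\alpha_0$, and choose $z\in\Sigma$ with $\varphi_T(z)=re^{i\alpha_1}$. We exclude three locations for $z$.

- The point $z$ is not interior to $\Sigma$, by the open mapping theorem and the maximality of $\alpha_1$.
- It is not in $(-1,1)$. There $\varphi_T'>0$, so the image of $\Sigma$ would contain an upper half-disc about $r$, again contradicting maximality.
- It does not satisfy $\sigma T=2\pi$, which can occur only in the long range. On that line, $\varphi_T(z)=(e^{\gamma T}-1)/z$. This number has modulus at most $T/(2\pi)<r$ if $\gamma\le0$, and negative imaginary part if $\gamma>0$.

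Hence $|z|=1$ and $\sigma T<2\pi$. We claim that $z$ is admissible. For $T\le\tau_1$, this is Lemma 4. For $T\ge3\pi$, the inequality $|e^{zT}-1|=r>2$ forces $\gamma>0$. If $\sigma T\le\pi$, then $P(T)>0$. Otherwise $\sigma P(T)=r\sin\alpha_1\ge0$, and equality would give $\varphi_T(z)=K(T)<0$, contradicting $\alpha_1<\pi$. Thus (B) holds.

Since $\|x(T)\|=|\xi(T)|$, inequality (17) gives $\cos\alpha_0\ge\cos\alpha_1$, a contradiction. Therefore $\alpha_1=\alpha_0$ and $x(T)\in\mathcal S$.

*Part (c).* Let $T=2\pi$. Let $A$ be rotation by $\pi/2$ on the first two coordinates and $-I$ on the others. By orthogonal invariance, we may take $v=(\cos\epsilon,0,\sin\epsilon,0,\dots,0)$ with $\epsilon>0$ small.

The field $v+Ax$ is $1$-Lipschitz and reaches $(0,0,b\sin\epsilon,0,\dots,0)$, where $b=1-e^{-2\pi}$. A complex coordinate $w_\epsilon$ of this point has $|w_\epsilon|=b\sin\epsilon$ and $\operatorname{Re}w_\epsilon=b\sin^2\epsilon$. Thus $w_\epsilon\to0$ and $\operatorname{Re}(1/w_\epsilon)=1/b>1$.

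Suppose that $w_\epsilon=\varphi_T(z_\epsilon)$ with $z_\epsilon\in\mathbb D_1$ for all small $\epsilon$. The only zeros of $\varphi_T$ in $\mathbb D_1$ are $\pm i$, so after conjugation $z_\epsilon\to i$. As $z\to i$,
$$\frac1{\varphi_T(z)}=\frac{z}{2\pi(z-i)}-\frac z2+o(1).$$
Moreover, $\operatorname{Re}\frac z{z-i}\le\frac12$ on $\mathbb D_1\setminus\{i\}$. Hence $\limsup\operatorname{Re}(1/w_\epsilon)\le1/(4\pi)$, a contradiction. ∎

### Proof of Proposition 1

Normalize $d$, and take $v^\perp$ and $z$ as in (18). Since $\nu(T)$ is a positive multiple of $d$, it is not real, and so $z$ is not real. For a continuous real function $g$, the solution of $\dot x=1+ze^{i\epsilon g(t)}x$ with $x(0)=0$ satisfies the inclusion. At $\epsilon=0$, it attains the supremum over $\mathcal R$, and
$$\partial_\epsilon x(T)=ie^{zT}\int_0^Tg(t)(1-e^{-zt})\,dt.$$
The curve $1-e^{-zt}$ does not lie on a line, because its tangent rotates. We can therefore choose $g$ with $\langle d,\partial_\epsilon x(T)\rangle>0$. ∎

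### Proof of Theorem 2

Let $z\in\Omega$. Since $\|A_za\|\le|z|\|a\|$ and $\langle A_za,a\rangle=\operatorname{Re}z\,\|a\|^2$, the field (1) satisfies (4). This gives one inclusion.

Conversely, let $x$ be a trajectory of a field that satisfies the hypotheses. By Theorem 1(b), we can choose $v^\perp$ and $z\in\mathbb D_1$ with $\sigma\ge0$ such that $x(T)=\varphi_T(z)$. Lemmas 3 and 4 give $\mathcal J[\mathsf A]\ge0$ and $\mathcal J[\mathsf B]\ge0$.

Inequality (4) applies to the increments $(x,\dot x-v)$. By difference quotients, it also applies to $(\dot x,\ddot x)$ almost everywhere. Therefore
$$0\le\alpha_j\mathcal J[\mathsf A]+\beta_j\mathcal J[\mathsf B]\le(\kappa_j-\alpha_j|z|^2-2\beta_j\gamma)\int_0^T(\lambda\|\dot x\|^2+\mu\|x\|^2)\,dt.$$
The integral is positive, so $z\in\Omega$. ∎

### Proof of Theorem 3

*Part (a).* Let $m(\tau)=\min_{|\zeta|\le\tau}\operatorname{Re}\varphi_1(\zeta)$. By Theorem 1(a), the minimum of $\langle y,v\rangle$ over $\mathcal R$ is $Tm(T)$. The function $m$ is continuous and, by the minimum principle, strictly decreasing. Since $m(0)=1$ and $m(2\pi)\le0$, it has exactly one zero.

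Let $T$ be that zero, and take $z=e^{i\theta_*}$ from the proof of Theorem 1(a). Inequality (18) with $d=-v$ shows that $\operatorname{Re}\varphi_T(z)=0$. Since $\varphi_T(-1)>0$, we have $\theta_*<\pi$, and hence $M(T)=0$.

At time $T$, we thus have $K=\gamma P$ and $TK=P>0$, which give $\gamma T=1$. Write $zT=1+is$ with $0<s<\pi$. The equation $\operatorname{Re}\varphi_1(1+is)=0$ becomes $\cos s+s\sin s=1/e$. Therefore $T=\tau_2$.

*Part (b).* We return to the original units and let $b=x^\star-x_0$. The stated control gives $v=cb/T$, and Theorem 1(a) yields $\|x(T)-x^\star\|\le\Gamma(LT)\|b\|$.

For the lower bound, note that $\Gamma\le1$, by taking $c=0$. This settles the control that gives $v=0$. For any other control, write $b=b_1v/\|v\|+b_\perp$ with $b_\perp\perp v$, and choose $v^\perp$ with $\langle v^\perp,b\rangle\le0$. If $|\zeta|\le LT$ and $\operatorname{Im}\varphi_1(\zeta)\ge0$, the spiral with $z=\zeta/T$ satisfies
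$$\|x(T)-x^\star\|^2\ge\big|\,T\|v\|\varphi_1(\zeta)-b_1\big|^2+\|b_\perp\|^2.$$
For a suitable $\zeta$, the first term is at least $\Gamma(LT)^2b_1^2$. When $b_1>0$, this follows from the definition of $\Gamma$ and symmetry under conjugation. When $b_1\le0$, we take $\zeta=0$. Since $\Gamma\le1$, the lower bound follows.

If $m(LT)>0$, then a small $c>0$ gives $\Gamma(LT)<1$. Otherwise, some $\zeta$ with $|\zeta|=LT$ has $\operatorname{Re}\varphi_1(\zeta)\le0$, so $|1-c\varphi_1(\zeta)|\ge1$ for all $c\ge0$. Part (a) completes the proof. ∎
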